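# When Uffink meets Kolmogorov and Sinai: information theory and statistical inference axiomatics for stationary finite-alphabet processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We formulate the Shannon–Khinchin and Shore–Johnson axioms for stationary finite-alphabet processes on $\mathbb Z^d$, with arbitrary memory and without ergodicity. Permutations of states are replaced by lossless local recodings, continuity by upper semicontinuity, and uniqueness by two consistency conditions on sets of solutions. We prove that the two schemes select the same one-parameter family: the exponential Kolmogorov–Nagumo means, of order $\lambda\ge0$, of the Kolmogorov–Sinai entropies of the ergodic components. On the inference side no entropic functional is presupposed. The family is the limit of Rényi entropies per site with index $q=V/(V+\lambda)$ on $V$ sites. Under these axioms ergodic processes are always ranked by Shannon's entropy rate, and non-Shannonian inference acts only through broken ergodicity.

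## I. Introduction

Entropy has two classical axiomatizations. In information theory, the Shannon–Khinchin (SK) axioms [1] prescribe how the uncertainty of a compound experiment is assembled from its parts. In statistical inference, the consistency of Jaynes' maximum entropy principle (MEP) [2] is expressed by the Shore–Johnson (SJ) axioms [3]. In their original forms both lead to Shannon's entropy $\mathcal H$. Uffink [4] showed that a weaker reading of SJ system independence admits all increasing functions of the Rényi entropies

$$
\mathcal R_q(P)=\frac{1}{1-q}\log\sum_i p_i^q,\qquad q>0,
$$

where $\mathcal R_1=\mathcal H$; see also [5]. Jizba and Korbel [6] arrived at this Uffink class from SK axioms written in Kolmogorov–Nagumo (KN) arithmetic. Their fourth axiom consists of composability and decomposability, which they matched with SJ system independence and subset independence.

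These results concern a single distribution on an unstructured finite set. Generalized entropies, however, are usually proposed for strongly correlated, path-dependent or non-ergodic systems [5,7]. Ref. [6] ends by asking how robust the equivalence is, and names path-dependent systems among the cases still to be understood. It is also widely expected that Shannon's entropy suffices for ergodic systems [5,7]. Axioms about one finite distribution cannot express this expectation.

We therefore ask: *which entropies, and which inference rules, do the two axiomatic schemes allow when the object is the law of an entire stationary history?*

A stationary process $\mu$ is a mixture $\int\omega\,d\pi_\mu(\omega)$ of ergodic processes, each with a Kolmogorov–Sinai entropy $h(\omega)$. For finite alphabets, and for the versions of the axioms stated below, the answer to both parts of the question is

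$$
S_\lambda(\mu)=\frac1\lambda\log\int e^{\lambda h(\omega)}\,d\pi_\mu(\omega),\qquad 0\le\lambda<\infty, \tag{1}
$$

with $S_0=h$. Our versions impose invariance under lossless local recodings and a one-sided continuity condition. The SK axioms then force an increasing function of some $S_\lambda$ (Theorem 2). The SJ axioms, imposed on a set-valued rule over closed convex constraints, force the maximization of some $S_\lambda$ (Theorem 3). The rule is not assumed to maximize anything.

The equivalence thus survives, but its solutions change. No Rényi entropy of fixed index $q\neq1$ remains, even for independent trials. What remains of the Uffink class is a window of width $1/V$ below $q=1$, where $V$ is the number of sites. Both classifications rest on Theorem 1, which determines the processes that can be approximated by recoding a given process without periodicities.

The closest earlier results come from ergodic theory. Rokhlin [8] axiomatized Kolmogorov–Sinai entropy. Ornstein and Weiss [9] proved that every finitely observable isomorphism invariant of ergodic processes is a function of it; see also [10]. Our statement about ergodic processes is in that spirit, under different hypotheses. The family (1) and the inference theorem require the non-ergodic theory. The distribution of $h(\omega)$ is familiar from non-ergodic source coding [11] and as an isomorphism invariant [12]. On finite sets, Shannon inference has been derived without presupposing a functional [13]. An index with $1/(1-q)$ growing linearly in the system size was considered in [14], and was recently found in two solvable models [15]. Here this scaling represents the general solution of the axioms.

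Section II develops the recoding theorem. Section III solves the SK axioms. Section IV solves the SJ axioms and describes the inferred processes and their correlations. Section V concludes.

## II. Entropy spectra and lossless recodings

Fix $d\ge1$. For a finite alphabet $\mathcal A$, let $M(\mathcal A)$ be the set of probability measures on $\mathcal A^{\mathbb Z^d}$ that are invariant under the shifts $(T^vx)_u=x_{u+v}$. We call its elements *processes*. They include stationary sources with arbitrary memory, the draws from a Pólya urn, and translation-invariant Gibbs states.

A function is *local* if it depends on finitely many sites. Processes converge when the means $\mu(g)$ of all local functions $g$ converge. This makes $M(\mathcal A)$ compact and metrizable. We write $\Lambda=\Lambda_N=\{0,\dots,N-1\}^d$ and $V=N^d$, and denote by $\mu_N$ the law of the block $x_\Lambda$. A process is *free* if $\mu\{x:T^vx=x\}=0$ for every $v\ne0$. Free processes have no atoms.

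A *recoding* is an injective continuous map $\varphi:\mathcal A^{\mathbb Z^d}\to\mathcal B^{\mathbb Z^d}$ that commutes with the shifts. It rewrites the history by a fixed local rule and loses nothing. Relabeling the alphabet and adding unused letters are special cases.

We use four standard facts.

- **E1** [16]. The ergodic decomposition $\pi_\mu$ is unique. The entropy $h(\mu)=\lim_N\mathcal H(\mu_N)/V=\inf_N\mathcal H(\mu_N)/V$ is an isomorphism invariant, and $h(\mu)=\int h\,d\pi_\mu$. We call the law of $h(\omega)$ under $\pi_\mu$ the *spectrum* $\sigma(\mu)$.
- **E2** (Shannon–McMillan theorem [16,17]). If $w$ has law $\mu_N$, then $-V^{-1}\log\mu_N(w)$ converges in law to $\sigma(\mu)$.
- **E3** (Rokhlin lemma [18]). If $\mu$ is free, then for all $L$ and $\varepsilon>0$ there is a measurable set $W$ whose translates $T^uW$, $u\in\Lambda_L$, are disjoint and have total measure at least $1-\varepsilon$.
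- **E4.** Given a distribution $P$ on $\mathcal A^\Lambda$, tile $\mathbb Z^d$ with independent blocks of law $P$ and shift by a uniformly random element of $\Lambda$. The resulting process $\overline P$ is ergodic and has entropy $\mathcal H(P)/V$. For local $g$, the mean $\overline P(g)$ differs by $O(1/N)$ from the $P$-mean of $g$ averaged over its translates inside $\Lambda$.

By E1, $\sigma$ is affine and invariant under recodings. By E2, independent processes satisfy

$$
\sigma(\mu\times\nu)=\sigma(\mu)*\sigma(\nu). \tag{2}
$$

Every compactly supported law on $[0,\infty)$ is a spectrum. Indeed, if $\log|\mathcal A|\ge R$, there is a continuous family of i.i.d. processes $b_r$ with $h(b_r)=r$ for $0\le r\le R$. On laws supported in $[0,R]$, the map

$$
b(\alpha)=\int b_r\,d\alpha(r) \tag{3}
$$

is affine and weakly continuous, and $\sigma(b(\alpha))=\alpha$.

Put $K_\lambda(\alpha)=\lambda^{-1}\log\int e^{\lambda r}d\alpha(r)$. For $\lambda=0,+\infty,-\infty$, let $K_\lambda$ be the mean, the maximum of the support and the minimum of the support, respectively. Thus $S_\lambda=K_\lambda\circ\sigma$.

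**Lemma 1.** *Let $u$ be convex and nondecreasing on $[0,\infty)$, and put*

$$
a_N(\mu)=\inf_Q\sum_w\mu_N(w)\,u\!\left(-\frac{\log Q(w)}V\right),
$$

*where $Q$ runs over the strictly positive distributions on $\mathcal A^\Lambda$. Then $\int u\,d\sigma(\mu)=\inf_Na_N(\mu)=\lim_Na_N(\mu)$. In particular, this quantity is upper semicontinuous in $\mu$.*

**Proof.** Every ergodic component satisfies $h(\omega)\le-V^{-1}\sum_w\omega_N(w)\log Q(w)$. Jensen's inequality and integration over $\pi_\mu$ give $\int u\,d\sigma(\mu)\le a_N(\mu)$.

Conversely, let $Q$ be the average of $\mu_N$ and the uniform distribution. Then

$$
-\frac{\log Q(w)}V\le\min\left\{-\frac{\log\mu_N(w)}V,\ \log|\mathcal A|\right\}+\frac{\log2}V .
$$

The right side is bounded and converges in law to $\sigma(\mu)$. Hence $\limsup_N a_N(\mu)\le\int u\,d\sigma(\mu)$. Finally, an infimum of continuous functions is upper semicontinuous. ∎

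For $t>0$, Hölder's inequality gives the identity behind Campbell's coding theorem [19],

$$
\inf_Q\sum_wP(w)Q(w)^{-t}=\exp\big[t\,\mathcal R_{1/(1+t)}(P)\big]. \tag{4}
$$

Taking $u(r)=e^{\lambda r}$ and $t=\lambda/V$, we find

$$
S_\lambda(\mu)=\lim_N\frac{\mathcal R_{q_N}(\mu_N)}V=\inf_N\frac{\mathcal R_{q_N}(\mu_N)}V,\qquad q_N=\frac V{V+\lambda}. \tag{5}
$$

For $\lambda=0$ this is E1. So $S_\lambda$ is upper semicontinuous for $0\le\lambda<\infty$.

Write $\alpha\le_{\rm icx}\beta$ if $\int u\,d\alpha\le\int u\,d\beta$ for all convex nondecreasing $u$. By Strassen's theorem [20], this holds exactly when there are random variables $X,Y$ with laws $\alpha,\beta$ such that $X\le\mathbb E[Y|X]$.

The next theorem is a second law for recodings. We identify $\mathcal A$ with the subset $\mathcal A\times\{0\}$ of $\mathcal A'=\mathcal A\times\{0,1,2\}$.

**Theorem 1.** *Let $\mu,\nu\in M(\mathcal A)$, with $\mu$ free. There are recodings $\varphi_n$ from $\mathcal A$ to $\mathcal A'$ with $\varphi_n\mu\to\nu$ if and only if*

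$$
\sigma(\mu)\le_{\rm icx}\sigma(\nu).
$$

*In that case, given a closed shift-invariant set $Z$ with $\mu(Z)=0$, the $\varphi_n$ can be chosen to fix every point of $Z$.*

**Proof of Theorem 1.** Necessity follows from Lemma 1, since recodings preserve spectra. For sufficiency we use the classical technique of copying blocks along a tower (see, e.g., [10]) and an interval coupling as in [21].

*Step 1: reduction to stochastic domination.* Take $X,Y$ from Strassen's theorem. Sample an ergodic component $\omega$ of $\nu$ conditionally on $h(\omega)=Y$, and put $\nu^r=\mathbb E[\omega|X=r]$. Then $\nu=\int\nu^r\,d\sigma(\mu)(r)$, and E1 gives $h(\nu^r)\ge r$ for almost every $r$.

By E4, the process $\overline{(\nu^r)_N}$ is ergodic, has entropy at least $r$, and tends to $\nu^r$. The mixtures $\int\overline{(\nu^r)_N}\,d\sigma(\mu)(r)$ therefore tend to $\nu$, and their spectra stochastically dominate $\sigma(\mu)$. It suffices to approximate these mixtures. So we may assume that $\sigma(\nu)$ stochastically dominates $\sigma(\mu)$.

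*Step 2: coupling the blocks.* Fix $0<\varepsilon<1/4$. Divide $[0,1]$ into intervals of lengths $\mu_N(w)$, arranged in decreasing order. Divide it likewise into intervals of lengths $\nu_N(w')$. Let $\kappa(w,w')$ be the length of the intersection of the two intervals. Call a pair *good* if

$$
\kappa(w,w')>0\quad\text{and}\quad\nu_N(w')\le e^{\varepsilon V}\mu_N(w).
$$

As functions on $[0,1]$, the quantities $-V^{-1}\log\mu_N(w)$ and $-V^{-1}\log\nu_N(w')$ are quantile functions. By E2 they converge almost everywhere to the quantile functions of $\sigma(\mu)$ and $\sigma(\nu)$, which are ordered. For large $N$, the good pairs thus have $\kappa$-mass at least $1-\varepsilon$.

Comparing lengths shows that each $w'$ belongs to at most $e^{\varepsilon V}+2$ good pairs. For large $N$ we can distinguish these pairs by binary labels of a common length $\ell\le2\varepsilon V$.

*Step 3: placing the blocks.* Apply E3 with $L$ a large multiple of $N$. Since $\mu$ has no atoms, we can split $W$ into sets $W_v$, $v\in\Lambda$, each carrying a fraction $1/V$ of every set $W\cap\{x_{\Lambda_L}=z\}$. Put

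$$
B=\bigcup_{u\in\Lambda_{L-N}}T^uW_{u\bmod N}.
$$

The sets $T^vB$, $v\in\Lambda$, are disjoint. Writing $[w]=\{x:x_\Lambda=w\}$, we have

$$
V\mu(B\cap[w])=\sum_{u\in\Lambda_{L-N}}\mu(T^uW\cap[w])\le\mu_N(w).
$$

Also $V\mu(B)\ge1-2\varepsilon$ for large $L$. Split $B\cap[w]$ into sets $B_{ww'}$ in the proportions $\kappa(w,w')/\mu_N(w)$, and discard those belonging to pairs that are not good. Then $V\mu(B_{ww'})\le\kappa(w,w')$, and the numbers $V\mu(B_{ww'})$ sum to at least $1-3\varepsilon$.

Approximate the remaining sets in measure by disjoint closed-and-open sets $D_{ww'}\subset[w]\setminus Z$. Let $D$ be their union. Delete from each of them the points of $T^vD$ for all nonzero $v\in\Lambda-\Lambda$. Since $B\cap T^vB=\varnothing$ for these $v$, the loss is arbitrarily small if the approximation is fine enough. The translates $T^vD_{ww'}$, $v\in\Lambda$, are now pairwise disjoint, and

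$$
\sum_{w,w'}\big|V\mu(D_{ww'})-\kappa(w,w')\big|\le4\varepsilon, \tag{6}
$$

where $D_{ww'}=\varnothing$ for pairs that are not good.

*Step 4: the recoding.* Whenever $T^ux\in D_{ww'}$, mark the cube $u+\Lambda$. Marked cubes are disjoint. On such a cube, write $w'$ in the first coordinate. In the second coordinate write $2$ at the corner $u$, the label of $(w,w')$ on $\ell$ other prescribed sites, and $0$ elsewhere. Leave all unmarked sites unchanged.

The resulting map $\varphi$ is continuous, commutes with the shifts, and fixes $Z$ pointwise. It is injective: the symbols $2$ locate the marked cubes, and $w'$ together with its label determines $w$.

For a local function $g$, Eq. (6) gives

$$
(\varphi\mu)(g)=\sum_{v\in\Lambda}\sum_{w,w'}\int_{D_{ww'}}g(T^v\varphi x)\,d\mu(x)+O(\varepsilon).
$$

For all but $O(\varepsilon V+V/N)$ values of $v$, the window of $g$ shifted by $v$ lies in $\Lambda$ and avoids the corner and the label sites. The integrand is then the value of $g$ read from $w'$. By (6) and the stationarity of $\nu$, the inner sum equals $V^{-1}[\nu(g)+O(\varepsilon)]$. Hence

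$$
(\varphi\mu)(g)=\nu(g)+O(\varepsilon+1/N),
$$

with a constant depending only on $g$. Letting $\varepsilon\to0$ and $N\to\infty$ finishes the proof. ∎

## III. Shannon–Khinchin axioms for stationary processes

Let $S$ assign a real number to every process on every finite alphabet. Write $\bigoplus_ip_i\mu_i$ for the finite mixture of processes $\mu_i$ placed on disjoint alphabets. It is the joint law of a time-independent label, with distribution $P=\{p_i\}$, and a history whose conditional law is $\mu_i$. We adapt the axioms of [6] as follows.

**SK1** *Semicontinuity:* $S$ is upper semicontinuous on each $M(\mathcal A)$.

**SK2** *Maximality:* $S$ is not constant, and on each $M(\mathcal A)$ it is maximal at the uniform i.i.d. process.

**SK3** *Expandability and invariance:* $S(\varphi\mu)=S(\mu)$ for every recoding $\varphi$.

**SK4** *Composability and decomposability:* There are functions $F$ and $G$, with $F$ strictly increasing in its first argument, such that

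$$
S(\mu\times\nu)=F\big(S(\mu),S(\nu)\big),\qquad
S\Big(\bigoplus_ip_i\mu_i\Big)=G\big(P,\{S(\mu_i)\}\big).
$$

No regularity or special form is required of $G$. Upper semicontinuity is the half of continuity that guarantees the existence of MEP solutions.

**Theorem 2.** *A functional on stationary finite-alphabet processes satisfies SK1–4 if and only if*

$$
S=f(S_\lambda)
$$

*for some $\lambda\in[0,\infty)$ and some strictly increasing, right-continuous function $f$ on $[0,\infty)$.*

We isolate the part of the argument that will be used again in Section IV.

**Lemma 2.** *Let $\succeq$ be a complete and transitive relation on spectra, with indifference relation $\sim$, under which not all spectra are indifferent. Suppose that:*

*(i) $\beta\le_{\rm icx}\alpha$ implies $\alpha\succeq\beta$;*

*(ii) if $\alpha_n\succeq\beta$ and $\alpha_n\to\alpha$ weakly with uniformly bounded supports, then $\alpha\succeq\beta$;*

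*(iii) for every spectrum $\gamma$, $\alpha\succeq\beta$ if and only if $\alpha\ast\gamma\succeq\beta\ast\gamma$;*

*(iv) $\alpha\sim\beta$ implies $t\alpha+(1-t)\gamma\sim t\beta+(1-t)\gamma$ for all $\gamma$ and $t\in[0,1]$.*

*Then there is $\lambda\in[0,\infty)$ such that $\alpha\succeq\beta$ exactly when $K_\lambda(\alpha)\ge K_\lambda(\beta)$.*

**Proof.** Suppose that $\delta_x\sim\delta_y$ with $x<y$. By (iii), $\delta_0\sim\delta_{n(y-x)}$ for all $n$, and then (i) makes all spectra indifferent. So point masses are strictly ordered.

By (i) and (ii), the number $c=c(\alpha)=\min\{x\ge0:\delta_x\succeq\alpha\}$ exists. We claim that $\alpha\sim\delta_c$. For $c=0$ this follows from (i). Otherwise $\alpha\succeq\delta_{c-\varepsilon}$ for $0<\varepsilon\le c$. Hence $\alpha*\delta_\varepsilon\succeq\delta_c$, and (ii) proves the claim.

Thus $c$ represents $\succeq$. It satisfies $c(\delta_x)=x$ and $c(\alpha*\beta)=c(\alpha)+c(\beta)$, and it is monotone under stochastic domination. Extend it by translation to all compactly supported laws on $\mathbb R$. By the theorem of Mu, Pomatto, Strack and Tamuz [22, Theorem 1], every functional with these three properties has the form

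$$
c=\int K_\lambda\,dm(\lambda)
$$

for a probability measure $m$ on $[-\infty,\infty]$.

Suppose that $m(\mathbb R)=0$. Then $c(\varepsilon\delta_1+(1-\varepsilon)\delta_0)=m(\{\infty\})$ for every $0<\varepsilon<1$. By (i) this number is at least $\varepsilon$, so it equals $1$. Letting $\varepsilon\to0$ in (ii) gives $\delta_0\succeq\delta_1$, a contradiction.

Hence $m(\mathbb R)>0$, and the means

$$
M_n(x_1,\dots,x_n)=c\Big(\frac1n\sum_i\delta_{x_i}\Big)
$$

are strictly increasing in each argument. They are also continuous and symmetric, and $M_n(x,\dots,x)=x$. By (iv), they are unchanged when $k$ arguments are each replaced by their mean $M_k$.

The Kolmogorov–Nagumo theorem [23] states that means with these properties have the form $u^{-1}\big(n^{-1}\sum_iu(x_i)\big)$, with $u$ continuous and strictly monotone. If they commute with translations, as ours do, $u$ can be taken linear or exponential [23]. So $c=K_\lambda$ on empirical laws, for one $\lambda\in\mathbb R$.

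Every compactly supported law is a limit of empirical laws from above and from below in stochastic order. Therefore $c=K_\lambda$ everywhere. Finally, (i) gives $K_\lambda\ge K_0$, so $\lambda\ge0$. ∎

**Proof of Theorem 2.** Assume SK1–4, and let $\sigma(\mu)\le_{\rm icx}\sigma(\nu)$. By SK3 we may use a common alphabet. Let $\xi$ be the process of independent fair coins. Then $\mu\times\xi$ is free, and by (2) multiplication by $\xi$ shifts both spectra by $\log2$. Theorem 1, SK1 and SK3 give $S(\mu\times\xi)\le S(\nu\times\xi)$. Since $F$ is strictly increasing, $S(\mu)\le S(\nu)$.

In particular, $S$ depends only on the spectrum, and the induced ordering of spectra satisfies (i). Property (ii) follows from SK1 and (3). Properties (iii) and (iv) follow from the two parts of SK4. By SK2 and Lemma 2, $S=f(S_\lambda)$ with $f$ strictly increasing. The function $f(r)=S(b_r)$ is upper semicontinuous, hence right-continuous.

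Conversely, $f(S_\lambda)$ satisfies SK1 by (5), and SK2–3 by E1. Axiom SK4 holds with $F(x,y)=f(f^{-1}(x)+f^{-1}(y))$ and with $G$ the KN mean generated by $\exp(\lambda f^{-1})$, or by $f^{-1}$ when $\lambda=0$. ∎

Semicontinuity cannot be strengthened to continuity, because periodic processes are dense and have $S_\lambda=0$. Nor can it be dropped, because the functionals (1) with $\lambda<0$ satisfy SK2–4.

The escort weights of [6] reappear in the chain rule. Let $\rho$ be a joint process with second marginal $\nu$, and let $\omega''$ be the second marginal of an ergodic component $\omega$ of $\rho$. For $\lambda>0$,

$$
S_\lambda(\rho)-S_\lambda(\nu)=\frac1\lambda\log\frac{\int e^{\lambda h(\omega'')}\,e^{\lambda[h(\omega)-h(\omega'')]}\,d\pi_\rho}{\int e^{\lambda h(\omega'')}\,d\pi_\rho}.
$$

This is an escort-weighted KN mean of conditional entropy rates.

## IV. Equivalence with Shore–Johnson axioms for stationary processes

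A *constraint set* is a nonempty closed convex set $C\subset M(\mathcal A)$. Such sets are defined by families of linear inequalities on the means of local functions. An *inference rule* assigns to each constraint set a nonempty subset $\mathcal I(C)\subset C$ of solutions. We allow several solutions, since coexisting phases occur already for Shannon's entropy.

**SJ1** *Consistency of solution sets:*

(a) If $C\subset D$ and $\mathcal I(D)$ meets $C$, then $\mathcal I(C)=\mathcal I(D)\cap C$.

(b) If $C\subset D_n\subset M(\mathcal A)$, $\mu_n\in\mathcal I(D_n)$ and $\mu_n\to\mu\in C$, then $\mu\in\mathcal I(C)$.

**SJ2** *Invariance:* $\mathcal I(\varphi C)=\varphi\,\mathcal I(C)$ for every recoding $\varphi$.

**SJ3** *Subset independence:* If $\mu_i\in\mathcal I(C_i)$, then $\bigoplus_ip_i\mu_i\in\mathcal I(\bigoplus_ip_iC_i)$ for every fixed probability vector $\{p_i\}$.

**SJ4** *System independence:* $\mathcal I(C\times\nu)=\mathcal I(C)\times\nu$, where $C\times\nu=\{\mu\times\nu:\mu\in C\}$.

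**SJ5** *Maximality:* The only solution in $M(\mathcal A)$ is the uniform i.i.d. process.

Condition SJ1(a) is Arrow's choice axiom [24]: information that some solutions already satisfy merely discards the others. Condition SJ1(b) says that a feasible limit of solutions of relaxed problems solves the exact problem. In particular, $\mathcal I(C)$ is closed. Maximizing any upper semicontinuous functional satisfies both conditions. Axiom SJ4 is a special case of Uffink's weak reading, with independence given and one system completely known.

Let $\mathcal I_\lambda(C)$ be the set of maximizers of $S_\lambda$ on $C$.

**Theorem 3.** *An inference rule on closed convex sets of stationary finite-alphabet processes satisfies SJ1–5 if and only if it equals $\mathcal I_\lambda$ for some $\lambda\in[0,\infty)$. Equivalently, it is the MEP of a functional satisfying SK1–4.*

**Proof of Theorem 3.** The rule $\mathcal I_\lambda$ is well defined and satisfies SJ1 by (5). Axioms SJ2–4 follow from the invariance and affinity of $\sigma$ and from (2). Axiom SJ5 holds because only the uniform i.i.d. process has entropy $\log|\mathcal A|$.

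Now let $\mathcal I$ satisfy SJ1–5.

*Step 1: if $\mu\in\mathcal I(C)$, $\nu\in C$ and $\sigma(\mu)\le_{\rm icx}\sigma(\nu)$, then $\nu\in\mathcal I(C)$.*

By SJ4 we may multiply everything by the coin process $\xi$, and so assume that $\mu$ is free. Take $k\ge2$ copies $C_1=C,C_2,\dots,C_k$ of $C$ on disjoint alphabets, the first being $\mathcal A$. Let $\mu_i\in C_i$ be the copies of $\mu$, and let $J$ be the convex hull of the $C_i$.

Some solution in $J$ lies in a slice $\bigoplus_ip_iC_i$. By SJ3 and SJ1(a), $\bigoplus_ip_i\mu_i\in\mathcal I(J)$. Permuting the copies, we may assume that $p_1\le1/k$. The process

$$
\mu'=\frac1{1-p_1}\sum_{i\ge2}p_i\mu_i
$$

is free, has spectrum $\sigma(\mu)$, and gives no mass to $Z=\mathcal A^{\mathbb Z^d}$. Theorem 1 supplies recodings $\varphi_n$, into one fixed alphabet, that fix $Z$ and satisfy $\varphi_n\mu'\to\nu$. Thus $C\subset\varphi_nJ$, and SJ2 gives

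$$
p_1\mu+(1-p_1)\varphi_n\mu'\in\mathcal I(\varphi_nJ).
$$

By SJ1(b), $p_1\mu+(1-p_1)\nu\in\mathcal I(C)$. Letting $k\to\infty$ gives $\nu\in\mathcal I(C)$.

*Step 2: the rule sees only spectra.*

Suppose that $\sigma(C)=\sigma(D)$. Place $C$ and $D$ on disjoint alphabets, and let $J$ be their convex hull. Since $\sigma$ is affine, $\sigma(J)=\sigma(C)$. Every solution in $J$ therefore shares its spectrum with a member of $C$ and a member of $D$, and by Step 1 these are solutions in $J$ too. Now SJ1(a) gives

$$
\sigma(\mathcal I(C))=\sigma(\mathcal I(J))=\sigma(\mathcal I(D)).
$$

For a convex hull $\Pi$ of finitely many spectra, define $\hat{\mathcal I}(\Pi)=\sigma(\mathcal I(b(\Pi)))$. We have shown that if $\sigma(C)=\Pi$ and $\mu\in C$, then

$$
\mu\in\mathcal I(C)\iff\sigma(\mu)\in\hat{\mathcal I}(\Pi). \tag{7}
$$

Through (3), $\hat{\mathcal I}$ inherits SJ1(a), and also SJ1(b) for uniformly bounded supports. For $\alpha\in\Pi$, axioms SJ3 and SJ4 give

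$$
\alpha\in\hat{\mathcal I}(\Pi)\implies t\alpha+(1-t)\gamma\in\hat{\mathcal I}\big(t\Pi+(1-t)\gamma\big), \tag{8}
$$

$$
\alpha\in\hat{\mathcal I}(\Pi)\iff\alpha*\gamma\in\hat{\mathcal I}(\Pi*\gamma). \tag{9}
$$

*Step 3: $\hat{\mathcal I}(\Pi)$ contains a vertex of $\Pi$.*

Consider first a segment $[\alpha,\beta]$, and put $\gamma_t=(1-t)\alpha+t\beta$. Suppose that $\gamma_t$ is selected, with $t<1$. Mixing with $\alpha$ in (8), and then using SJ1(a), we get

$$
\gamma_{t^2}\in\hat{\mathcal I}([\alpha,\gamma_t])\subset\hat{\mathcal I}([\alpha,\beta]).
$$

By iteration and closedness, $\alpha$ is selected.

In general, write a selected element of $\Pi$ as a convex combination of vertices, and let $\alpha$ be a vertex with positive weight. The element lies on a segment $[\alpha,\beta]\subset\Pi$ with $t<1$. The segment case and SJ1(a) give $\alpha\in\hat{\mathcal I}(\Pi)$.

*Step 4: the rule defines an ordering.*

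Write $\alpha\succeq\beta$ if $\alpha\in\hat{\mathcal I}([\alpha,\beta])$. By Step 3 this relation is complete. By SJ1(a),

$$
\beta\in\hat{\mathcal I}(\Pi),\quad\alpha\in\Pi,\quad\alpha\succeq\beta\implies\alpha\in\hat{\mathcal I}(\Pi). \tag{10}
$$

Suppose that $\alpha\succeq\beta\succeq\gamma$. One of the three is selected from their convex hull, so by (10) $\alpha$ is selected. Then SJ1(a) gives $\alpha\succeq\gamma$. The relation is therefore transitive.

We check the hypotheses of Lemma 2. Property (i) follows from completeness and Step 1. Properties (iii) and (iv) follow from (9) and (8).

For (ii), let $\alpha_n\succeq\beta$ and $\alpha_n\to\alpha$. If $\alpha\succeq\alpha_n$ for some $n$, transitivity suffices. Otherwise $\alpha_n\succeq\alpha$ for all $n$. By Step 3 and (10), $\alpha_n$ is then selected from the convex hull of $\alpha_n,\alpha,\beta$. This hull contains $[\alpha,\beta]$, so SJ1(b) gives $\alpha\succeq\beta$.

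Finally, let $C$ be any constraint set, $\mu\in\mathcal I(C)$ and $\nu\in C$. By SJ1(a), $\mathcal I([\mu,\nu])=\mathcal I(C)\cap[\mu,\nu]$. By (7), $\sigma(\mu)\succeq\sigma(\nu)$, and $\nu\in\mathcal I(C)$ exactly when $\sigma(\nu)\succeq\sigma(\mu)$. Thus $\mathcal I(C)$ consists of the processes in $C$ with $\succeq$-greatest spectrum.

By SJ5 not all spectra are indifferent. Lemma 2 now gives $\mathcal I=\mathcal I_\lambda$, and the last assertion follows from Theorem 2. ∎

Nonlinear constraints, also raised in [6], produce no new rules. Suppose that $\mathcal I_\lambda$ is extended to all nonempty closed sets subject to SJ1(a). Comparing $\{\mu,\nu\}$ with $[\mu,\nu]$ shows that the extension maximizes $S_\lambda$ on pairs. Comparing a closed set with its pairs shows that it does so everywhere.

We next relate these rules to Uffink inference on finite systems and describe their solutions.

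**Proposition 1.** *Let $\lambda>0$, and let $E=(E^{(1)},\dots,E^{(m)})$ be local functions. Let $e$ be an interior point of the set of their attainable means, and put $C=\{\mu\in M(\mathcal A):\mu(E)=e\}$.*

*(a) Let $P_N$ maximize $\mathcal R_{q_N}$ among the distributions on $\mathcal A^\Lambda$ under which each $E^{(k)}$, averaged over its translates inside $\Lambda$, has mean $e_k$. Every limit point of $\overline{P_N}$ belongs to $\mathcal I_\lambda(C)$.*

*(b) There is a Hamiltonian $H=a_0+\sum_ka_kE^{(k)}$ such that almost every ergodic component $\omega$ of every solution is an equilibrium state of $H$ at temperature $\theta=\lambda\,\omega(H)$. That is, $\omega$ maximizes $h(\rho)-\rho(H)/\theta$ over $\rho\in M(\mathcal A)$.*

*(c) Let $m=1$ and $s(y)=\max\{h(\rho):\rho(E)=y\}$. If $\exp(\lambda s)$ is strictly concave, then $\mathcal I_\lambda(C)=\mathcal I_0(C)$. If $s$ is twice differentiable at $e$ and $\lambda s'(e)^2+s''(e)>0$, then no solution is ergodic.*

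**Proof.** (a) A limit point $\mu$ lies in $C$ by E4. For $\rho\in C$, the distribution $\rho_N$ is feasible, so (5) gives $\mathcal R_{q_N}(P_N)/V\ge S_\lambda(\rho)$.

Fix $n$ and a strictly positive $Q$ on $\mathcal A^{\Lambda_n}$. Choose a grid of $n$-cubes. In (4), use the distribution that is a product of copies of $Q$ on the grid cubes inside $\Lambda$ and is uniform on the remaining $O(V/N)$ sites. Convexity of the exponential gives

$$
\exp\!\big[\lambda\mathcal R_{q_N}(P_N)/V\big]\le\big(1+O(1/N)\big)\ \underset{\text{grid cubes }\Gamma}{\rm average}\ \mathbb E_{P_N}\big[Q(x_\Gamma)^{-\lambda/n^d}\big].
$$

Average over the $n^d$ positions of the grid. Along the subsequence defining $\mu$, the right side tends to $\sum_w\mu_n(w)Q(w)^{-\lambda/n^d}$, by E4. Taking the infimum over $n$ and $Q$, Lemma 1 gives $S_\lambda(\mu)\ge S_\lambda(\rho)$.

(b) The functional $\exp(\lambda S_\lambda)$ is affine. Its maximum at prescribed $\mu(E)$ is therefore a concave function of $\mu(E)$. A supporting hyperplane at $e$ gives an $H$ of the stated form with

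$$
\exp[\lambda h(\rho)]\le\exp[\lambda S_\lambda(\rho)]\le\rho(H)\quad\text{for all }\rho,
$$

where the second inequality is an equality for solutions. Hence almost every component of a solution satisfies $\exp[\lambda h(\omega)]=\omega(H)$. For such $\omega$, concavity of the logarithm gives

$$
\lambda h(\rho)\le\log\rho(H)\le\lambda h(\omega)+\frac{\rho(H)-\omega(H)}{\omega(H)},
$$

which is the assertion.

(c) In the strictly concave case, every $\mu\in C$ satisfies

$$
\exp[\lambda S_\lambda(\mu)]\le\int\exp[\lambda s(\omega(E))]\,d\pi_\mu\le\exp[\lambda s(e)].
$$

Equality throughout forces almost every component to have energy $e$ and entropy $s(e)$, so that $\mu\in\mathcal I_0(C)$. Conversely, members of $\mathcal I_0(C)$ attain equality, because $S_\lambda\ge h$.

In the second case, $\exp(\lambda s)$ has a positive second derivative at $e$. For small $\eta>0$, the equal mixture of Shannon solutions at $e-\eta$ and $e+\eta$ therefore has $S_\lambda>s(e)$. Every ergodic member of $C$ has $S_\lambda\le s(e)$. ∎

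Part (b) says that the inferred process is a superstatistics [25], a mixture of equilibrium states of one Hamiltonian at possibly different temperatures. In terms of the specific heat $c_V=-s'^2/s''$, the last condition in (c) reads $\lambda c_V>1$. The specific heat of the zero-field square-lattice Ising model diverges at the critical point [26]. Near that point, every rule with $\lambda>0$ consequently infers a non-ergodic state.

It remains to examine correlations. Given constraint sets $C_1$ and $C_2$, the *joint problem* allows all joint processes with marginals in $C_1$ and $C_2$. Ref. [15] splits strong system independence into two requirements, which we state for sets of solutions:

- *Marginal consistency:* the marginals of a joint solution solve the separate problems.
- *Independent coupling:* if both marginals are prescribed, their product is a solution.

**Proposition 2.** *Under SJ1–5, each of these two requirements holds if and only if $\lambda=0$.*

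**Proof.** For $\lambda=0$, both follow from the subadditivity of $h$ and its additivity on products.

Let $\lambda>0$, and let $\nu$ have a spectrum that is not a point mass. The process $\rho=\int\omega\times\omega\,d\pi_\nu(\omega)$ has both marginals equal to $\nu$. By (2) and the strict Cauchy–Schwarz inequality,

$$
S_\lambda(\rho)=\frac1\lambda\log\int e^{2\lambda h}\,d\pi_\nu>2S_\lambda(\nu)=S_\lambda(\nu\times\nu).
$$

So independent coupling fails.

Next choose $r$ with $S_\lambda(\nu)<r<S_\lambda(\rho)-S_\lambda(\nu)$, and take $C_1=[b_r,\nu]$ and $C_2=\{\nu\}$. The only solution in $C_1$ is $b_r$. By subadditivity of $h$ on each ergodic component, a joint process with marginals $b_r$ and $\nu$ has $S_\lambda\le r+S_\lambda(\nu)<S_\lambda(\rho)$. Since $\rho$ is feasible, marginal consistency fails too. ∎

Together with SJ1–5, either requirement thus characterizes maximization of the entropy rate, which is the stationary form of the principle of maximum caliber [27].

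## V. Conclusions

For stationary finite-alphabet processes, the axioms SK1–4 and SJ1–5 are equivalent, and their common solutions are the entropies $S_\lambda$ with $\lambda\ge0$. Within these axioms no amount of memory or correlation justifies a non-Shannonian ranking of ergodic processes. When ergodicity is broken, exactly one parameter becomes available. It is the limit of $(1-q)V$, and it measures the preference for mixtures whose components have different entropy rates.

The mechanism is the symmetry of the problem. Permuting finitely many states preserves the whole list of probabilities, and hence every Rényi entropy. A long history can be rewritten so freely that a semicontinuous invariant of free processes retains only the entropy spectrum.

Our proofs use stationarity, finite alphabets and the absence of a preferred prior process. Aging systems, super-exponentially growing state spaces and inference relative to a general prior are not covered.
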